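# AN INTERMEDIATE VALUE THEOREM FOR FINDING CONTINUOUS EMBEDDINGS OF SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equations $Y^TY=I_p$, $Y^TNY=T$ when the symmetric matrices $N\in\mathbb R^{n\times n}$ and $T\in\mathbb R^{p\times p}$ depend continuously on a point of a compact metric space. We prove that a continuous solution exists whenever there are continuous $U$ and $V$ with orthonormal columns such that $T-U^TNU$ and $V^TNV-T$ are positive definite. This intermediate value theorem holds in every unital $C^*$-algebra. For matrix families its hypothesis is necessary and sufficient for the existence of a continuous solution that satisfies the LICQ (Linear Independence Constraint Qualification). We deduce a Fan–Pall theorem with parameters. If $n-p\ge 2k+1$ and the eigenvalues satisfy $\lambda_{i+k}(N)<\lambda_i(T)<\lambda_{i+n-p-k}(N)$ everywhere, then a continuous solution exists on parameter spaces of dimension at most $k$ and on boxes of dimension at most $k+1$. The first bound is sharp for all such $n,p,k$, and the second is sharp when $n-p\ge3k+2$. Both existence theorems fail for weak inequalities.

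**Key words.** matrix embedding, interlacing, Stiefel manifold, continuous selection, compression, $C^*$-algebra

**AMS subject classifications.** 15A29, 15A54, 47A20, 54C65

## 1. Introduction.

Borsdorf [3] considered the problem of finding $p$ atomic orbitals with prescribed occupation numbers. Here $N$ is a block of a density operator, $T$ holds the occupation numbers, and orbitals that reproduce them exactly are the columns of a solution of

$$Y^*Y=I_p,\qquad Y^*NY=T. \tag{1.1}$$

Let $\lambda_1\le\dots\le\lambda_n$ and $\delta_1\le\dots\le\delta_p$ be the eigenvalues of $N$ and $T$. By the theorem of Fan and Pall [6], a solution exists if and only if $\lambda_i\le\delta_i\le\lambda_{i+n-p}$ for all $i$. There are usually many solutions, and most of [3] is concerned with selecting one.

A density operator changes when the nuclei move, so we ask whether the selection can be made continuously in the data. The known constructions [3], [6], [14] start from eigenvectors, which in general cannot be chosen continuously [8]. Moreover, the solution sets do not form a fibre bundle. Their topology can change when some $\delta_i$ crosses some $\lambda_j$.

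We show that (1.1) can be replaced by two unrelated strict inequalities,

$$U^*NU\prec T\prec V^*NV,\qquad U^*U=V^*V=I_p. \tag{1.2}$$

If (1.2) has a continuous solution then so has (1.1). For $p=1$ one simply follows the segment from $U$ to $V$. For $p>1$ there are several equations to satisfy at once, and a curve from $U$ to $V$ will generally miss the solution set. We then solve (1.2) under the shifted interlacing condition

$$\lambda_{i+k}<\delta_i<\lambda_{i+n-p-k},\qquad i=1,\dots,p, \tag{1.3}$$

and determine how many parameters a shift by $k$ allows.

Several related selection problems have been studied. For $p=n$ the question is one of unitary equivalence, for which obstructions are given in [7], [8]. For $p=1$ and a fixed matrix, the continuity of vectors realizing points of the numerical range is examined in [4]. Subspaces satisfying an inequality along an interval are constructed in [5], and obstruction theory is applied to frame fields with a fixed model fibre in [1]. The closest result we know is the comparison theorem of Toms [15]. It says that a positive semidefinite complex matrix function $A$ is a uniform limit of functions $Z^*BZ$ if the rank of $B\succeq0$ everywhere exceeds that of $A$ by about half the dimension of the parameter space. There the equation holds approximately and $Z$ is unconstrained, whereas (1.1) asks for an exact solution with orthonormal columns.

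The paper is organized as follows. Section 2 proves the intermediate value theorem. In section 3 we turn it into a necessary and sufficient criterion for continuous families. Section 4 contains the Fan–Pall theorem with parameters, and section 5 examines its sharpness.

We treat $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$ together. The symbol $\|\cdot\|$ denotes the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\kappa(P):=\|P\|\,\|P^{-1}\|$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\prec B$ means that $A+\varepsilon I\preceq B$ for some $\varepsilon>0$.

## 2. An Intermediate Value Theorem.

### 2.1. The Setting.

The construction uses no eigenvectors, so we can carry it out in an algebra of operators. Let $\mathcal H_1,\mathcal H_2$ be nonzero Hilbert spaces over $\mathbb F$. Let $\mathcal A$ be a norm-closed real algebra of bounded operators on $\mathcal H_1\oplus\mathcal H_2$ that is closed under adjoints and contains the two coordinate projections. Write $\mathcal A_{ij}$ for its blocks. Real continuous functions of self-adjoint elements of $\mathcal A_{ii}$ lie in $\mathcal A_{ii}$ by polynomial approximation.

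Throughout this section $N\in\mathcal A_{11}$ and $T\in\mathcal A_{22}$ are self-adjoint. An *isometry* is an element $Y\in\mathcal A_{12}$ with $Y^*Y=I$.

Our main example is the algebra of continuous $(n+p)\times(n+p)$ matrix functions on a compact space $X$, acting on $\ell^2(X,\mathbb F^n)\oplus\ell^2(X,\mathbb F^p)$. Its isometries are the continuous maps from $X$ to the Stiefel manifold. An arbitrary unital $C^*$-algebra is covered by taking for $\mathcal A$ the $2\times2$ matrices over it.

### 2.2. Passing to Powers of the Data.

Compression does not commute with taking powers. Nevertheless, the next lemma shows that the embedding problems for $(N,T)$ and $(N^t,T^t)$ are equivalent. Its proof is a deformation argument in the manner of Moser [13]. The vector fields $F-YF^*Y$ are the generators of the Möbius transformations of the operator ball [9], and the integral formulas in this section are standard [2].

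**Lemma 2.1.** *Let $N\succ0$, $T\succ0$ and $s,t>0$. For every isometry $Y_s$ there exist an isometry $Y_t$ and an invertible $S\in\mathcal A_{22}$ such that*

$$Y_t^*N^tY_t-T^t=S^*\,(Y_s^*N^sY_s-T^s)\,S. \tag{2.1}$$

*Proof.* For $\tau>0$ put $A=N^\tau$ and $B=T^\tau$, and let a dot denote $d/d\tau$. Then $\dot A=\tau^{-1}A\log A$ and $\dot B=\tau^{-1}B\log B$. For $Y\in\mathcal A_{12}$ define

$$J:=\int_0^\infty (A+rI)^{-1}Y(B+rI)^{-1}\,dr,\qquad F:=-\frac1{2\tau}\,(AJ+Y\log B).$$

We have

$$AJ-JB=\int_0^\infty\big(Y(B+rI)^{-1}-(A+rI)^{-1}Y\big)\,dr=(\log A)Y-Y\log B,$$

and therefore

$$AF-FB=-\tfrac12(\dot AY-Y\dot B). \tag{2.2}$$

In the Banach space $\mathcal A_{12}$ consider the initial value problem

$$\dot Y=F-YF^*Y,\qquad Y(s)=Y_s. \tag{2.3}$$

The map $Y\mapsto F$ is bounded, linear and norm-continuous in $\tau$. Hence the right-hand side is bounded and Lipschitz on bounded sets, locally uniformly in $\tau$.

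Put $C:=F^*Y$. Along the solution, $G:=Y^*Y-I$ satisfies $\dot G=-GC-C^*G$ and $G(s)=0$, so $G=0$. In particular $\|Y\|=1$, and the solution exists for all $\tau>0$.

For $E:=Y^*AY-B$ we obtain from (2.3)

$$\dot E=Y^*\dot AY-\dot B+Y^*(AF-FB)+(AF-FB)^*Y-EC-C^*E.$$

By (2.2) and $Y^*Y=I$ the first four terms cancel. Let $S$ be the solution of $\dot S=-SC$ with $S(s)=I$, which is invertible. Then $E$ and $S^*E(s)S$ solve the same linear initial value problem. They are therefore equal, and $\tau=t$ gives (2.1). □

### 2.3. Construction of a Solution for Well-Separated Data.

We next solve (1.1) when the inequalities in (1.2) hold by a large factor. It is essential that the required factor grows only like a power of $\log\kappa(T)$.

**Lemma 2.2.** *Let $N\succ0$, $T\succ0$, $\gamma:=2+\frac12\log\kappa(T)$ and $0<\eta\le 1/(32\gamma^2)$. Suppose that $U,V$ are isometries with*

$$U^*NU\preceq\eta^2T,\qquad V^*NV\succeq\eta^{-2}T.$$

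*Then there exists an isometry $Y$ with $Y^*NY=T$.*

*Proof.* Let $P:=T^{1/2}$ and write $\widehat Y:=N^{1/2}YP^{-1}$ for $Y\in\mathcal A_{12}$. We need $Y$ such that both $Y$ and $\widehat Y$ are isometries. Put

$$Y_1:=U,\qquad Y_2:=V(V^*NV)^{-1/2}P.$$

Then $Y_1$ and $\widehat Y_2$ are isometries. The assumptions give $\|\widehat Y_1\|\le\eta$ and, since $(V^*NV)^{-1}\preceq\eta^2T^{-1}$, also $\|Y_2\|\le\eta$. So $Y_1+Y_2$ is an approximate solution, which we now correct.

For self-adjoint $H\in\mathcal A_{22}$ the operator $G=\int_0^\infty e^{-rP}He^{-rP}dr$ is self-adjoint and satisfies $GP+PG=H$. Hence $\Gamma(H):=GP$ satisfies

$$\Gamma(H)+\Gamma(H)^*=H,\qquad P\,\Gamma(H)P^{-1}=\Gamma(H)^*. \tag{2.4}$$

Let $m$ and $M$ be the smallest and largest points of the spectrum of $P$. The norm $\|Pe^{-rP}\|$ is at most $M$ for $r\le1/M$, at most $1/r$ for $1/M\le r\le1/m$, and at most $me^{-rm}$ for $r\ge1/m$. Thus

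$$\|\Gamma(H)\|\le\|H\|\int_0^\infty\|Pe^{-rP}\|\,dr\le\big(2+\log(M/m)\big)\|H\|=\gamma\|H\|.$$

For self-adjoint $H_1,H_2\in\mathcal A_{22}$ let $\Gamma_i:=\Gamma(H_i)$, $A_i:=I+\Gamma_i$ and

$$Y:=Y_1A_1+Y_2A_2 .$$

By (2.4) we have $\widehat Y=\widehat Y_1A_1^*+\widehat Y_2A_2^*$ and

$$Y^*Y-I=H_1+R_1,\qquad \widehat Y^*\widehat Y-I=H_2+R_2, \tag{2.5}$$

where

$$\begin{aligned}
R_1&=\Gamma_1^*\Gamma_1+A_1^*Y_1^*Y_2A_2+A_2^*Y_2^*Y_1A_1+A_2^*Y_2^*Y_2A_2,\\
R_2&=\Gamma_2\Gamma_2^*+A_2\widehat Y_2^*\widehat Y_1A_1^*+A_1\widehat Y_1^*\widehat Y_2A_2^*+A_1\widehat Y_1^*\widehat Y_1A_1^*.
\end{aligned}$$

Consider the ball $\max\{\|H_1\|,\|H_2\|\}\le r_0:=1/(4\gamma^2)$. On it $\|\Gamma_i\|\le\gamma r_0\le1/8$, so

$$\|R_i\|\le\gamma^2r_0^2+3\eta\,(9/8)^2\le \tfrac14r_0+4\eta\le\tfrac34r_0 .$$

The Lipschitz constant of $R_i$ on the ball is at most

$$2\gamma^2r_0+3\eta\cdot2\gamma\cdot\tfrac98\le\tfrac12+7\gamma\eta<\tfrac34 .$$

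Hence $(H_1,H_2)\mapsto-(R_1,R_2)$ is a contraction of the ball and has a fixed point in its interior. At this point both expressions in (2.5) vanish. □

### 2.4. Construction of a Solution in General.

We can now prove the main result.

**Theorem 2.3.** *In the setting of section 2.1, suppose that there are isometries $U,V$ with $U^*NU\prec T\prec V^*NV$. Then there exists an isometry $Y$ with $Y^*NY=T$.*

*Proof.* Adding the same multiple of the identity to $N$ and $T$ changes neither the assumption nor the claim. So let $N\succ0$ and $T\succ0$. Choose $\rho\in(0,1)$ with $U^*NU\preceq\rho T$ and $V^*NV\succeq\rho^{-1}T$.

Apply Lemma 2.1 with $s=1$ to the pairs $(N,\rho T)$ and $(N,\rho^{-1}T)$. Congruence preserves semidefiniteness, so for every $t>0$ we obtain isometries with

$$U_t^*N^tU_t\preceq\rho^tT^t,\qquad V_t^*N^tV_t\succeq\rho^{-t}T^t. \tag{2.6}$$

Choose $t$ so large that

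$$32\,\rho^{t/2}\Big(2+\frac t2\log\kappa(T)\Big)^2\le1 .$$

Then Lemma 2.2, applied to $(N^t,T^t)$ with $\eta=\rho^{t/2}$, gives an isometry $Y_t$ with $Y_t^*N^tY_t=T^t$. Applying Lemma 2.1 from the exponent $t$ back to the exponent $1$ completes the proof. □

Consequently, the interior of the set of compressions $Y^*NY$ of $N$ consists exactly of the self-adjoint operators that lie strictly between two compressions.

## 3. A Criterion for Continuous Families.

From now on $X$ is a compact metric space, and $N(x)\in\mathbb F^{n\times n}$ and $T(x)\in\mathbb F^{p\times p}$ are self-adjoint and continuous in $x\in X$. Their eigenvalues $\lambda_j(x)$ and $\delta_i(x)$ may have any multiplicities. By compactness, the relation $\prec$ holds between two families as soon as it holds at every point.

### 3.1. The Constraint Qualification.

For fixed $x$, the LICQ holds at a solution $Y$ of (1.1) if the derivative of $Y\mapsto(Y^*Y,Y^*NY)$ maps onto the pairs of self-adjoint matrices. Equivalently, $Y\mapsto Y^*NY-T$ is a submersion at $Y$ on the Stiefel manifold. The next lemma is [3, Lemma 5.2] when $\mathbb F=\mathbb R$ and the $\delta_i$ are distinct.

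**Lemma 3.1.** *The LICQ fails at a solution $Y$ of* (1.1) *if and only if the range of $Y$ contains an eigenvector of $N$. In this case $N$ and $T$ have a common eigenvalue.*

*Proof.* The LICQ fails if and only if $YS_1+NYS_2=0$ for self-adjoint $S_1,S_2$ that are not both zero. Multiplying by $Y^*$ gives $S_1=-TS_2$. So $S_2$ is nonzero and commutes with $T$. Choose a common eigenvector $z$ with $S_2z\neq0$ and $Tz=\delta z$. Then $NYz=\delta Yz$.

Conversely, if $NYz=\delta Yz$ with $z\ne0$, take $S_2=zz^*$ and $S_1=-\delta zz^*$. □

### 3.2. Reformulation Into a Linear Problem.

The Sylvester operator

$$L_x(W):=N(x)W-W\,T(x)$$

is self-adjoint on $\mathbb F^{n\times p}$ with the Frobenius inner product. In orthonormal eigenbases of $N(x)$ and $T(x)$ it multiplies the $(j,i)$ entry of $W$ by $\lambda_j(x)-\delta_i(x)$. We use such bases only at one point at a time.

Let $\mathcal L_x^-$ and $\mathcal L_x^+$ be the sums of the eigenspaces of $L_x$ for the negative and the positive eigenvalues. We will replace (1.2) by the condition that these spaces contain continuous families of full rank. The next lemma restores orthonormality.

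**Lemma 3.2.** *Let $N\succ0$ and $T\succ0$. If $W$ is continuous with $W^*W\succeq I$ and $W^*NW\prec T$, then there exists a continuous isometry $U$ with $U^*NU\prec T$.*

*Proof.* Put $P:=T^{1/2}$, $A:=P^{-1}(P^{-1}W^*WP^{-1})^{-1/2}$ and $U:=WA$. Then $U^*U=I$, and $A^*A\preceq A^*W^*WA=I$. Since $PAP^{-1}=A^*$, we obtain

$$\|N^{1/2}UP^{-1}\|=\|N^{1/2}WP^{-1}A^*\|\le\|N^{1/2}WP^{-1}\|<1. \qquad\square$$

**Theorem 3.3.** *For continuous self-adjoint families $N,T$ on a compact metric space $X$, the following are equivalent.*

(i) *There is a continuous solution of* (1.1) *at which the LICQ holds for every $x$.*

(ii) *Equation* (1.1) *has a continuous solution for all continuous self-adjoint data in a uniform neighbourhood of $(N,T)$.*

(iii) *There are continuous $U,V$ satisfying* (1.2).

(iv) *There are continuous $W_-,W_+:X\to\mathbb F^{n\times p}$ with $W_\pm(x)\in\mathcal L_x^\pm$ and $\operatorname{rank}W_\pm(x)=p$ for every $x$.*

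*If these conditions hold, $X$ is a compact smooth manifold or a box, and $N,T$ are of class $C^r$ with $1\le r\le\infty$, then the solution in* (i) *can be chosen of class $C^r$.*

*Proof.* We may assume $N\succ0$ and $T\succ0$.

(ii) ⇔ (iii). The inequalities (1.2) persist under small perturbations, so (iii) implies (ii) by Theorem 2.3. Conversely, solutions for the data $(N,T\mp\varepsilon I)$ provide $U$ and $V$.

(i) ⇒ (iii). The derivative in the LICQ is surjective and continuous in $x$, so it has a continuous right inverse. Let $Z(x)$ be the resulting preimage of $(0,I)$. Uniformly in $x$,

$$(Y+hZ)^*(Y+hZ)=I+O(h^2),\qquad (Y+hZ)^*N(Y+hZ)=T+hI+O(h^2).$$

The orthonormal polar factors of $Y+hZ$ for a small $h<0$ and a small $h>0$ satisfy (1.2).

(iii) ⇒ (i). Every step in the proof of Theorem 2.3 acts pointwise, so fix $x$. Near the fixed point, the right-hand sides of (2.5) are the identity map plus a contraction. Their derivative with respect to $(H_1,H_2)$ is therefore invertible, and the LICQ holds at $Y_t$ for the data $(N^t,T^t)$.

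Let $E_\tau(Y):=Y^*N^\tau Y-T^\tau$. The flow $\phi$ of (2.3) from $\tau=t$ to $\tau=1$ is a diffeomorphism of the Stiefel manifold. By (2.1), $E_1\circ\phi=S^*E_tS$ with $S$ smooth and invertible. At a zero of $E_t$ this gives $d(E_1\circ\phi)=S^*(dE_t)S$. Hence the LICQ holds at $\phi(Y_t)$.

For the remaining equivalence it suffices to relate $U$ to $W_-$, because replacing $(N,T)$ by $(-N,-T)$ and shifting again relates $V$ to $W_+$. Let

$$g_\varepsilon(s):=\min\{1,\max\{0,-s/\varepsilon\}\}. \tag{3.1}$$

(iii) ⇒ (iv). Take $U_t$ from (2.6), and choose $\varepsilon>0$ with $\delta_i-\varepsilon\ge\rho^{1/2}\delta_i$ for all $i$ and $x$. In eigenbases, (2.6) gives

$$|(U_t)_{ji}|\le(\rho\,\delta_i/\lambda_j)^{t/2}.$$

This is at most $\rho^{t/4}$ whenever $\lambda_j-\delta_i>-\varepsilon$. Thus the continuous family $W_-(x):=g_\varepsilon(L_x)U_t(x)\in\mathcal L_x^-$ satisfies $\|W_--U_t\|_F\le\sqrt{np}\,\rho^{t/4}$. For large $t$ it has rank $p$ everywhere.

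(iv) ⇒ (iii). Put $W(x):=g_\varepsilon(L_x+\varepsilon)W_-(x)$. As $\varepsilon$ decreases to zero, $\|W(x)-W_-(x)\|_F$ decreases to zero for every $x$. The convergence is uniform by Dini's theorem. Fix $\varepsilon<\|T\|$ so small that $W$ has rank $p$ everywhere, and scale $W$ so that $W^*W\succeq I$.

In eigenbases, $W_{ji}=0$ unless $\lambda_j<\delta_i-\varepsilon$. Hence

$$\|N^{t/2}WT^{-t/2}\|_F\le(1-\varepsilon/\|T\|)^{t/2}\,\|W\|_F,$$

and $W^*N^tW\prec T^t$ for large $t$. Lemma 3.2 gives an isometry $U_t$ with $U_t^*N^tU_t\prec T^t$, and Lemma 2.1 turns it into the required $U$.

Finally let the data be $C^r$. By smooth approximation followed by orthonormalization we may take $U$ and $V$ smooth. The flow of (2.3) depends smoothly on the data and the initial value. The continuous fixed point in Lemma 2.2 is $C^r$ in $x$ by the implicit function theorem. So the constructed solution is $C^r$. □

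In the setting of [3] the target $T=\operatorname{diag}(\delta_1,\dots,\delta_p)$ is constant. Condition (iv) then asks for continuous, pointwise independent vectors $w_1(x),\dots,w_p(x)$, where $w_i(x)$ is a combination of eigenvectors of $N(x)$ with eigenvalues below $\delta_i$. It asks for a second such system with eigenvalues above $\delta_i$. No compatibility between the two systems is required.

Lemma 3.1 gives the following consequence.

**Corollary 3.4.** *If $N(x)$ and $T(x)$ have no common eigenvalue for any $x\in X$, then* (1.1) *has a continuous solution if and only if condition* (iv) *holds.*

## 4. The Fan–Pall Theorem With Parameters.

Fix an integer $k\ge0$ with $n-p\ge2k+1$, as (1.3) requires. Put $\nu:=\dim_{\mathbb R}\mathbb F$ and

$$d:=\nu(k+1)-1=\begin{cases}k&\text{for }\mathbb F=\mathbb R,\\ 2k+1&\text{for }\mathbb F=\mathbb C.\end{cases} \tag{4.1}$$

Dimension means covering dimension. A space is $(d-1)$-connected if it is nonempty and every map into it from a sphere of dimension less than $d$ extends over the ball. A map is $d$-connected if all its homotopy fibres are $(d-1)$-connected.

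### 4.1. Selection Theorems.

A family of sets $K_x$ is *lower semicontinuous* if $\{x:K_x\cap O\ne\emptyset\}$ is open for every open set $O$. This holds in particular if every point of every $K_x$ lies on a continuous selection of the family. We use two results of Michael.

**Theorem 4.1.** *[10, Theorem 3.2″ and Proposition 1.4], [11, Theorem 1.2]. Let $X$ be a compact metric space, and let $K_x$, $x\in X$, be a lower semicontinuous family of nonempty closed convex subsets of a Banach space.*

(a) *Every continuous selection on a closed subset of $X$ extends to a continuous selection on $X$.*

(b) *If $\dim X\le d$, the set $O$ is open, and every $K_x\cap O$ is $(d-1)$-connected, then there is a continuous selection with values in $O$.*

The theorem in [11] gives a selection, for $\dim X\le d$, of every lower semicontinuous family of closed $(d-1)$-connected subsets of a complete metric space that is equi-locally $(d-1)$-connected. Part (b) is a special case. Indeed, $O$ is completely metrizable, and every ball contained in $O$ meets each $K_x$ in a convex set.

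### 4.2. Staircase Matrices.

For integers $a_1\le\dots\le a_p\le n$, let $\mathcal E(a)$ be the set of matrices of rank $p$ whose $i$th column lies in $\operatorname{span}\{e_1,\dots,e_{a_i}\}$ for all $i$. Further let

$$\mathcal N:=\{W\in\mathbb F^{n\times p}:\|W^*W-I\|<1/2\}.$$

The next lemma follows by the usual argument for Stiefel manifolds.

**Lemma 4.2.** *Let $a,a'$ be two such sequences with $i+k\le a_i\le a_i'$ for all $i$. Then $\mathcal E(a)$ is $(d-1)$-connected, and the inclusion $\mathcal E(a)\cap\mathcal N\to\mathcal E(a')$ is $d$-connected.*

*Proof.* Deleting the last column makes $\mathcal E(a)$ a fibre bundle over $\mathcal E(a_1,\dots,a_{p-1})$. The fibre $\mathbb F^{a_p}\setminus\mathbb F^{p-1}$ is homotopy equivalent to a sphere of dimension $\nu(a_p-p+1)-1\ge d$. The first claim follows by induction on $p$, starting from a point for $p=0$.

The inclusion $\mathcal E(a)\to\mathcal E(a')$ is a map of these bundles. On the fibres it is, up to homotopy equivalence, a standard inclusion of spheres of dimension at least $d$, and hence $d$-connected. On the bases it is $d$-connected by induction. Factoring it through the restriction of the larger bundle to the smaller base writes it as a composition of two $d$-connected maps.

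Finally, if $W=QR$ is the thin QR factorization with positive diagonal of $W\in\mathcal E(a)$, then $Q\in\mathcal E(a)$. The map $W\mapsto(Q,W^*W)$ identifies $\mathcal E(a)$ with the product of its set of isometries and the positive definite cone. Intersecting with $\mathcal N$ replaces the cone by a nonempty convex subset. So $\mathcal E(a)\cap\mathcal N\to\mathcal E(a)$ is a homotopy equivalence. □

### 4.3. Existence of a Continuous Solution.

**Theorem 4.3.** *Let $N,T$ be continuous self-adjoint families on a compact metric space $X$ that satisfy* (1.3) *at every point, and let $d$ be given by* (4.1). *Suppose that*

(a) $\dim X\le d$, *or*

(b) *$X=B\times[0,1]$ for a compact metric space $B$ with $\dim B\le d$.*

*Then* (1.1) *has a continuous solution at which the LICQ holds everywhere. In particular this is true on every box of dimension at most $d+1$.*

*Proof.* We verify condition (iv) of Theorem 3.3. Condition (1.3) is invariant under $(N,T)\mapsto(-N,-T)$, so it suffices to construct $W_-$.

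Choose $\varepsilon>0$ with $\lambda_{i+k}<\delta_i-\varepsilon$ for all $i$ and $x$. For $\sigma\in\{0,\varepsilon\}$ define by functional calculus

$$M_x^\sigma:=\min\{0,L_x+\sigma\},\qquad \mathcal R_x^\sigma:=\operatorname{range}M_x^\sigma .$$

Then $\mathcal R_x^\varepsilon\subset\mathcal R_x^0=\mathcal L_x^-$. Both families are lower semicontinuous because $M_x^\sigma$ is continuous in $x$. In eigenbases, the matrices of rank $p$ in $\mathcal R_x^\sigma$ form the set $\mathcal E(a)$ with

$$a_i=\#\{j:\lambda_j(x)<\delta_i(x)-\sigma\}\ge i+k .$$

In case (a), apply Theorem 4.1(b) with $K_x=\mathcal L_x^-$ and with $O$ the set of matrices of rank $p$. Its hypothesis holds by Lemma 4.2.

In case (b) we advance along $[0,1]$ in steps of a fixed length. The operator $G_x:=g_\varepsilon(L_x)$, with $g_\varepsilon$ as in (3.1), maps into $\mathcal L_x^-$ and is the identity on $\mathcal R_x^\varepsilon$. Since $G_x$ is uniformly continuous, there is an $h>0$ with $1/h\in\mathbb N$ such that

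$$\operatorname{rank}G_{(b,s')}W=p\quad\text{for all } b\in B,\ W\in\mathcal N\cap\mathcal R^\varepsilon_{(b,s)},\ |s'-s|\le h. \tag{4.2}$$

Case (a) provides $W_-$ on $B\times\{0\}$. It remains to extend a given choice $W_0(b)$ on $B\times\{s\}$ to $B\times[s,s+h]$.

We first deform $W_0$ into the set on which (4.2) applies. In the Banach space of continuous paths $\omega:[0,1]\to\mathbb F^{n\times p}$ let

$$\begin{aligned}
K_b&:=\{\omega:\ \omega(r)\in\mathcal L^-_{(b,s)}\text{ for all }r,\ \ \omega(0)=W_0(b),\ \ \omega(1)\in\mathcal R^\varepsilon_{(b,s)}\},\\
O&:=\{\omega:\ \operatorname{rank}\omega(r)=p\text{ for all }r,\ \ \omega(1)\in\mathcal N\}.
\end{aligned}$$

The set $O$ is open, and $K_b$ is closed and convex. The elements of $K_b$ are exactly the paths

$$\omega(r)=(1-r)W_0(b)+r\,M^\varepsilon_{(b,s)}Z+M^0_{(b,s)}\zeta(r),$$

where $Z\in\mathbb F^{n\times p}$ and $\zeta$ is a continuous path with $\zeta(0)=\zeta(1)=0$. For fixed $Z$ and $\zeta$ this expression is continuous in $b$, so the family $K_b$ is lower semicontinuous.

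The set $K_b\cap O$ is the homotopy fibre over $W_0(b)$ of an inclusion as in Lemma 4.2, and is therefore $(d-1)$-connected. Theorem 4.1(b) gives a continuous selection $b\mapsto\omega_b\in K_b\cap O$.

Now prescribe

$$\Omega(b,r,s):=\omega_b(r),\qquad \Omega(b,1,s'):=G_{(b,s')}\,\omega_b(1).$$

The two formulas agree where both apply. By Theorem 4.1(a) they extend to a continuous map on $B\times[0,1]\times[s,s+h]$ with $\Omega(b,r,s')\in\mathcal L^-_{(b,s')}$. By compactness there is a $\theta\in(0,h]$ such that $\Omega$ has rank $p$ whenever $s'\le s+\theta$. By (4.2) it also has rank $p$ whenever $r=1$. Hence

$$W_-(b,s'):=\Omega\big(b,\ \min\{1,(s'-s)/\theta\},\ s'\big)$$

is the required extension. □

For example, take $k=0$ and real data. The theorem says that (1.1) can be solved continuously along every path on which the Fan–Pall inequalities are strict, however often the eigenvalues cross. The next section shows that this can fail on a closed loop.

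## 5. Sharpness.

### 5.1. The Number of Parameters.

With one more parameter, even approximate continuous solutions may fail to exist.

**Theorem 5.1.** *Let $p\ge1$, $k\ge0$, $n-p\ge2k+1$ and $T=\operatorname{diag}(0,2,\dots,2p-2)$. There is a continuous self-adjoint family $N$ on a closed manifold $X$ of dimension $d+1$ that satisfies* (1.3) *everywhere and for which every continuous isometry $Y$ has*

$$\max_{x\in X}\|Y(x)^*N(x)Y(x)-T\|\ge1 .$$

*If $n-p\ge3k+2$, there is also such a family on a box of dimension $d+2$.*

*Proof.* Condition (1.3) says that $N$ has at least $i+k$ eigenvalues below $\delta_i$ and at least $p-i+k+1$ eigenvalues above it. Put $\mu:=2p-1$. As $\delta_i=2i-2$, the condition holds whenever the spectrum of $N$, counted with multiplicity, contains

$$\underbrace{-1,\dots,-1}_{k+1},\quad 1,3,\dots,2p-3,\quad\underbrace{\mu,\dots,\mu}_{k+1}. \tag{5.1}$$

The middle group is empty for $p=1$.

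Let $X=(\mathbb{FP}^1)^{k+1}$, a product of $k+1$ spheres $S^\nu$. A point is a tuple $x=(\ell_0,\dots,\ell_k)$ of lines in $\mathbb F^2$. Let $\Pi_x$ be the orthogonal projection of $\mathbb F^{2k+2}$ onto $\ell_0\oplus\dots\oplus\ell_k$, and put

$$N(x):=\big(-\Pi_x+\mu(I-\Pi_x)\big)\oplus\operatorname{diag}(1,3,\dots,2p-3)\oplus\mu I_{n-p-2k-1}.$$

Its spectrum contains (5.1).

The top Stiefel–Whitney class of the bundle $\ell_0\oplus\dots\oplus\ell_k$ is the product of the generators of the groups $H^\nu(\mathbb{FP}^1;\mathbb Z/2)$ of the factors. It is nonzero, so every continuous section of this bundle has a zero [12]. Hence at some $x$ the first column $y_1(x)$ of $Y$ is orthogonal to the eigenspace of $N(x)$ for $-1$. All other eigenvalues are at least $1$. Thus $y_1^*Ny_1\ge1$ at this point, whereas $T_{11}=0$.

Now let $n-p\ge3k+2$, so that the last block of $N$ has order at least $k+1$. First move $k+1$ of its diagonal entries from $\mu$ to $-1$. Then move the eigenvalue on the range of $\Pi_x$ from $-1$ to $\mu$. The spectrum contains (5.1) throughout. We obtain a homotopy $N_r$, $0\le r\le1$, from $N$ to a constant matrix $N_1$ along which (1.3) holds.

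The space $X\times\mathbb R$ embeds as an open subset of $\mathbb R^{d+2}$, by repeated use of $S^\nu\times\mathbb R\cong\mathbb R^{\nu+1}\setminus\{0\}$. It therefore embeds as an open subset of the interior of a box of that dimension. Define a family on the box by $N_{|r|}(x)$ at $(x,r)\in X\times[-1,1]$ and by $N_1$ elsewhere. It is continuous, satisfies (1.3), and restricts to the first example on $X\times\{0\}$. □

### 5.2. Weak Inequalities.

No shift compensates for the loss of strictness. Let $X=[-1,1]$, $p=1$, $n=2k+2$, $T=0$ and

$$N(x)=\operatorname{diag}\big(-|x|\,I_{k+1},\ (2|x|+x)\,I_{k+1}\big).$$

The weak form of (1.3) holds, and $U=e_1$, $V=e_n$ satisfy the weak form of (1.2). For a solution of (1.1), the squared norm of the first $k+1$ entries is $3/4$ for $x>0$ and $1/2$ for $x<0$. So no solution is continuous at $0$, and Theorems 2.3 and 4.3 both fail for weak inequalities.

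## 6. Conclusion.

We asked when the embeddings studied in [3] can be selected continuously. Any target that lies strictly between two compressions is itself a compression, for continuous matrix families on compact spaces and in every unital $C^*$-algebra. This reduces the existence of a continuous solution satisfying the LICQ to two independent problems about linearly independent vector fields. For real data, strict interlacing shifted by $k$ suffices on all compact metric spaces of dimension $k$, and in general on no larger dimension. Boxes allow one more parameter.

Two cases remain open. We have not determined the largest admissible dimension of a box for $2k+1\le n-p<3k+2$. Our existence results also exclude targets on the boundary of the Fan–Pall region, which arise in the first problem of [3] when the prescribed occupation numbers cannot be attained. The example in section 5.2 shows that these need assumptions of a different kind.

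## REFERENCES

[1] S. A. Ballas, F. Karabatman, T. Needham, and C. Shonkwiler, *The equal-norm Grassmannian: topology and applications to frame fields*, arXiv:2610.38669, 2026.

[2] R. Bhatia, *Matrix Analysis*, Springer-Verlag, 1997.

[3] R. Borsdorf, *An algorithm for finding the optimal embedding of a symmetric matrix into the set of diagonal matrices*, MIMS EPrint, The University of Manchester, 2012.

[4] D. Corey, C. R. Johnson, R. Kirk, B. Lins, and I. Spitkovsky, *Continuity properties of vectors realizing points in the classical field of values*, Linear Multilinear Algebra, 61 (2013), pp. 1329–1338.

[5] A. Fan, J. Montemurro, P. Motakis, N. Praveen, A. Rusonik, P. Skoufranis, and N. Tobin, *Restricted invertibility of continuous matrix functions*, arXiv:2201.04238, 2022.

[6] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

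[7] G. Friedman and E. Park, *Unitary equivalence of normal matrices over topological spaces*, arXiv:1409.1905, 2014.

[8] K. Grove and G. K. Pedersen, *Diagonalizing matrices over $C(X)$*, J. Funct. Anal., 59 (1984), pp. 65–89.

[9] L. A. Harris, *Bounded symmetric homogeneous domains in infinite dimensional spaces*, in Proceedings on Infinite Dimensional Holomorphy, vol. 364 of Lecture Notes in Math., Springer-Verlag, 1974, pp. 13–40.

[10] E. Michael, *Continuous selections. I*, Ann. of Math., 63 (1956), pp. 361–382.

[11] E. Michael, *Continuous selections. II*, Ann. of Math., 64 (1956), pp. 562–580.

[12] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[13] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc., 120 (1965), pp. 286–294.

[14] B. N. Parlett and G. Strang, *Matrices with prescribed Ritz values*, Linear Algebra Appl., 428 (2008), pp. 1725–1739.

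[15] A. S. Toms, *Comparison theory and smooth minimal $C^*$-dynamics*, Comm. Math. Phys., 289 (2009), pp. 401–433.
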